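# Testing Local Interference in Two-Sided Market Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Design-based inference for buyer–seller experiments rests on local interference, an assumption that has been regarded as untestable in the standard two-sided design. We show that one experiment, without covariates, can refute it. We derive the complete set of restrictions that it places on the residual variances of the outcome array and the covariances of buyer and seller totals. The restrictions are explicit and hold at every market size. Exact tests, including conditional randomization tests, have no power beyond their level when the units' labels are uninformative. We construct conservative tests that do have power and are finite-sample valid for arbitrary potential outcomes. In unit-demand markets, and in Gaussian markets with unknown cell means, the restrictions mark the exact boundary of what any valid test can detect. In the Gaussian case, our test attains the optimal detection rate.

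## 1 Introduction

Online platforms can evaluate an intervention by randomizing buyers and sellers separately and treating a transaction when both parties are selected (Bajari et al., 2023; Johari et al., 2022). Methods for these experiments now include unbiased estimators (Masoero et al., 2026), regression adjustments (Sudijono et al., 2026; Tian et al., 2026), and the randomization tests of Liu, Shaikh and Toulis (2025). All of them assume *local interference*, under which each pair has four potential outcomes, indexed by the assignments of its two members.

Can the experiment refute this assumption? Masoero et al. (2026, Sections 2 and 3.3) state that local interference has no testable implications in this design, because it does not restrict the distribution of outcomes in the four exposure groups. The four marginal distributions are indeed unrestricted, but the joint distribution is not.

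To see why, suppose that half of the sellers are treated and that sales are spread over many sellers. Suppose also that 60% of treated buyers purchase from a treated seller and that none purchases twice. Under local interference, each treated buyer has a fixed list of sellers from whom she would buy if they were treated. Lists with two or more names would produce double purchases. Shorter lists produce a purchase at most half of the time. In a large market, no collection of lists explains the data.

This paper develops that observation in three steps. First, we characterize the second-moment implications of local interference. Some concern one side of the market at a time, and others link the two sides. Second, we show that exact tests cannot detect violations when labels are uninformative, and we construct conservative tests that can. Third, we show that in Gaussian and unit-demand markets the restrictions determine whether any valid test has power.

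The results add to the literature on testing models of interference. Aronow (2012), Athey et al. (2018), Basse et al. (2019), Puelz et al. (2022) and Hoshino and Yanagi (2023) develop conditional randomization tests, which draw their power from a known network or grouping. Pouget-Abadie et al. (2019) compare two designs. We use neither a network nor a second design. Gao et al. (2026) prove that no specification test of an exposure mapping has power uniformly over a larger exposure model. Our results are consistent with theirs and identify which departures are detectable. That competition can violate local interference was already recognized (e.g., Bright et al., 2022); our question is when the data reveal it.

Several ingredients come from earlier work. The moment calculations follow Cornfield and Tukey (1956), and Nelder (1954) interpreted negative variance components through negative dependence. The angle inequalities in Theorem 3.1 build on the semidefinite completion conditions for a cycle (Barrett et al., 1993), which also describe quantum correlations (Tsirelson, 1987; Landau, 1988). Robins et al. (2015) connected Bell's inequality to interference. The idea behind Theorem 3.2 is dual to the representation of no-signalling models by signed measures (Abramsky and Brandenburger, 2011).

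Section 2 gives the setup. Section 3 presents the testable implications and the tests, Section 4 studies power, and Section 5 concludes. Proofs are in the Appendix.

## 2 Setup and Notation

There are $I$ buyers and $J$ sellers, with observed outcome array $\mathbf Y=[Y_{ij}]\in\mathbb R^{I\times J}$. The assignment $w=(w^B,w^S)$ comes from two independent complete randomizations. Let $B_b=\{i:w_i^B=b\}$ and $S_s=\{j:w_j^S=s\}$, with fixed sizes $I_b,J_s\ge2$. A pair is treated when $W_{ij}=w_i^Bw_j^S=1$.

We call $B_0,B_1,S_0,S_1$ the four *arms* and $e=(b,s)\in\{0,1\}^2$ the four *cells*. Each arm meets two cells, so the arms are the edges of a cycle through the cells. Write
$$N=(I-1)(J-1),\qquad \rho=\min_{b,s}\min\Big\{\frac{I_b-1}{I-1},\frac{J_s-1}{J-1}\Big\}<\frac12 .$$
We use $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order.

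In this design, Assumption 2.1 of Liu et al. (2025) takes the following form, which is our null hypothesis.

**Hypothesis 2.1 (Local interference).** $H_0^{\rm loc}$: there are four fixed real arrays $Y(b,s)$ such that $Y_{ij}=Y_{ij}(w_i^B,w_j^S)$ for all $i$, $j$ and $w$.

A test $\phi(w,\mathbf Y)\in[0,1]$ is *valid* at level $\alpha\in(0,1)$ if $E\phi\le\alpha$ for every choice of the four arrays. It is *exact* if $E\phi=\alpha$ for every choice.

**Definition 2.1 (Markets).** A *market* specifies a distribution $Q_w$ of $\mathbf Y$ for each $w$. It is *local* if it can be generated by drawing the four arrays at random, independently of $w$. It is *anonymous* if relabeling the buyers and sellers in $w$ relabels $Q_w$ in the same way.

A valid test has power at most $\alpha$ in every local market. Anonymity says only that labels carry no information. Any market, with any heterogeneity and interference, becomes anonymous when its labels are shuffled at random.

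**Example 2.1 (Unit demand).** Buyers act independently. With probability $\pi_{bs}$, a buyer in $B_b$ buys one unit from a uniformly chosen seller in $S_s$. With probability $1-\pi_{b0}-\pi_{b1}$, she buys nothing.

**Example 2.2 (Fixed budgets).** Each buyer divides the same budget among the sellers:
$$Y_{ij}=\xi_{ij}e^{\beta W_{ij}}/d_i,\qquad d_i=J^{-1}\textstyle\sum_l\xi_{il}e^{\beta W_{il}} .$$
The tastes $\xi_{ij}$ are i.i.d. with mean one and positive variance, and lie in a compact subset of $(0,\infty)$.

**Example 2.3 (Gaussian markets).** A *Gaussian market* is any anonymous market in which each $Q_w$ is multivariate normal, possibly degenerate.

## 3 Main Results

### 3.1 Testable implications

For a cell $e=(b,s)$, let $E_e$ be the block of $\mathbf Y$ on $B_b\times S_s$ after removing its row and column effects. Its residual variance is
$$\hat v_e=\frac{\|E_e\|_F^2}{(I_b-1)(J_s-1)} .$$
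For each buyer, form the signed totals
$$T_i=\Big(-\sum_{j\in S_0}Y_{ij},\ \sum_{j\in S_1}Y_{ij}\Big).$$
For a buyer arm $k=B_b$, let $\hat C_k$ be $J/(J_0J_1)$ times the sample covariance matrix of $\{T_i:i\in B_b\}$, with divisor $I_b-1$. Its rows and columns are indexed by the two cells of the arm. Define $\hat C_k$ for seller arms by exchanging the roles of buyers and sellers.

The *profile* of a market with finite second moments is $(v,C)=E(\hat v,\hat C)$. Among anonymous markets, every $v\ge0$ and $C_k\succeq0$ can occur (Lemma A.2). For a $4\times4$ matrix $\Gamma$ indexed by cells, let $\Gamma[k]$ be its $2\times2$ submatrix on the cells of arm $k$.

**Theorem 3.1.** *(a) A pair $(v,C)$ is the profile of a local market if and only if there is a matrix $\Gamma\succeq0$ with*
$$\Gamma_{ee}=v_e\ \text{ for every cell } e,\qquad \Gamma[k]\preceq C_k\ \text{ for every arm } k. \tag{1}$$
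*Every such profile is attained by four fixed arrays.*

*(b) Suppose all $v_e>0$. Then (1) is solvable if and only if conditions (2) and (3) below hold. For each arm $k$, with cells $e$ and $f$,*
$$C_k(e,e)\ge v_e,\qquad C_k(f,f)\ge v_f,\qquad |C_k(e,f)|\le\sqrt{v_ev_f}+h_k, \tag{2}$$
*where $h_k=\sqrt{(C_k(e,e)-v_e)(C_k(f,f)-v_f)}$. Define*
$$[\underline\theta_k,\overline\theta_k]=\{\theta\in[0,\pi]:|C_k(e,f)-\sqrt{v_ev_f}\cos\theta|\le h_k\}.$$
*For each arm $k$,*
$$\underline\theta_k\le\sum_{l\ne k}\overline\theta_l,\qquad \sum_{l\ne k}\underline\theta_l\le2\pi+\overline\theta_k . \tag{3}$$

We call a profile *compatible* if (1) is solvable.

**Remark 3.1.** Under $H_0^{\rm loc}$, a buyer's totals are sums over a random sample of sellers, so they must vary at least as much as sampling requires. Substitution between sellers can make them vary less. For example, let $s_b^2$ be the sample variance, over buyers in $B_b$, of their mean outcomes with control sellers. Liu et al. (2025) use it for Neyman-style studentization. Condition (2) requires $E s_b^2\ge(1/J_0-1/J)\,v_{(b,0)}$.

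Condition (3) is specific to two-sided designs. Each arm constrains the correlation between two potential outcomes, and the four correlations must fit around the cycle.

**Example 3.1 (A violation that needs both sides).** Take a Gaussian market with all $v_e=1$ and
$$C_k=\begin{pmatrix}1+h&\epsilon_k\\ \epsilon_k&1+h\end{pmatrix},\qquad 0\le h<1,$$
where $\epsilon_k=-1$ for treated buyers and $\epsilon_k=1$ for the other arms. Thus the two unsigned totals move together for treated buyers and offset each other for everyone else. Condition (2) holds. Condition (3) fails exactly when $4\arccos(1-h)<\pi$, that is, when $h<1-1/\sqrt2$.

Reversing any single $\epsilon_k$ makes the profile compatible, with $\Gamma$ a rank-one matrix of signs. The violation is therefore invisible in any three arms.

### 3.2 Exact randomization tests

A natural approach to $H_0^{\rm loc}$ is to hold the assignments of some focal pairs fixed and permute the rest. Without informative labels, this cannot work, whatever the statistic or conditioning mechanism.

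**Theorem 3.2.** *Every exact test of $H_0^{\rm loc}$ has power exactly $\alpha$ in every anonymous market. An exact test that is invariant to relabeling has power exactly $\alpha$ in every market.*

A conditional randomization test becomes exact when it is randomized at the critical value, and this only increases its rejection probability. Its power in an anonymous market is therefore at most $\alpha$.

### 3.3 Finite-sample valid tests

We measure the violation of (1) by a small semidefinite program:
$$\operatorname{gap}(v,C)=\min\{t\ge0:\ \exists\,\Gamma\succeq0\text{ with } |\Gamma_{ee}-v_e|\le t\ \ \forall e,\ \ \Gamma[k]\preceq C_k+t\,\mathrm{Id}\ \ \forall k\}.$$
The gap is zero exactly for compatible profiles. The difficulty in calibrating it is that three quarters of the potential outcomes are unobserved and may be arbitrarily large. The operator norms of the observed residual blocks turn out to suffice.

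**Procedure 3.1 (Test for general outcomes).**

1. Compute $(\hat v,\hat C)$, $\hat v_{\max}=\max_e\hat v_e$ and $L=\max_e\|E_e\|$.
2. Set $\eta=1000L^2/(\alpha\rho^7N)$.
3. Reject $H_0^{\rm loc}$ if $\operatorname{gap}(\hat v,\hat C)>\eta+\sqrt{\eta\,\hat v_{\max}}$.

The second procedure formalizes the argument in the Introduction.

**Procedure 3.2 (Test for unit demand).** Fix a cell $(b,s)$ and an integer $D\ge1$ in advance. Put $r=J_s/J$ and $r_2=J_s(J_s-1)/\{J(J-1)\}$. Reject $H_0^{\rm loc}$ if the block of $\mathbf Y$ on $B_b\times S_s$ meets all three conditions:

1. Every row has at most one nonzero entry.
2. Every column has at most $D$ nonzero entries.
3. The number of nonzero entries exceeds
$$rI_b+\frac{2D\log(1/\alpha)}{r_2}+\sqrt{\frac{DI_b\log(1/\alpha)}2}.$$

**Theorem 3.3.** *Procedures 3.1 and 3.2 are each valid at level $\alpha$, for every market size and all real potential outcomes.*

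**Remark 3.2 (Constants).** Procedure 3.2 is usable at ordinary platform sizes. With $I=J=20{,}000$, balanced arms, $D=10$ and $\alpha=0.05$, condition 3 asks for 5,627 purchases among the arm's 10,000 buyers. The constants in Procedure 3.1 are not optimized and are too large for routine use. Its role is to establish what can be detected, and at what rate, with no assumption on the outcomes.

## 4 Power and the Boundary of Testability

Limits in this section are taken as $n=\min(I,J)\to\infty$, with $\alpha$ fixed and $\rho$ bounded away from zero.

### 4.1 Gaussian markets

Adding a constant to each cell preserves $H_0^{\rm loc}$, so the four cell means are nuisance parameters. Define the *guaranteed power* of a test as the infimum of its power over such additions. For a test that ignores the cell means, such as Procedure 3.1, this is the ordinary power.

**Theorem 4.1.** *Consider Gaussian markets with profiles $(v,C)$.*

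*(a) If the profile is compatible, every valid test has guaranteed power at most $\alpha$, at every market size.*

*(b) If the profiles are bounded and $\sqrt n\operatorname{gap}(v,C)\to\infty$, the power of Procedure 3.1 tends to one.*

*(c) Suppose $I\asymp J$, and the $v_e$ and the eigenvalues of the $C_k$ are bounded away from zero and infinity. If $\sqrt n\operatorname{gap}(v,C)\to0$, every sequence of valid tests has guaranteed power at most $\alpha+o(1)$.*

Parts (a) and (c) cover all tests, including those that use more than second moments.

### 4.2 Markets with unit demand or fixed budgets

**Theorem 4.2.** *In Example 2.1, the following are equivalent at every market size:*

*(i) $\pi_{bs}\le J_s/J$ for every cell;*

*(ii) the market is local, so no valid test has power above $\alpha$;*

*(iii) the profile is compatible.*

*If $\pi_{bs}\ge J_s/J+\varepsilon$ for some cell and fixed $\varepsilon>0$, then Procedure 3.2, applied to that cell with $D=\lceil In^{-1/4}\rceil$, has power tending to one.*

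For a logit illustration, give each untreated pair choice weight $1/J$, each treated pair weight $e^\beta/J$ with $\beta\ge0$, and the outside option weight $u$. If a fraction $r$ of sellers is treated, then $\pi_{11}=re^\beta/(u+re^\beta+1-r)$. Local interference can thus be refuted in a large market exactly when
$$(1-r)(e^\beta-1)>u .$$
When purchases are rare, it cannot be refuted. When every buyer purchases, any positive effect refutes it. Fixed budgets behave like the latter case.

**Proposition 4.1.** *If all units in an arm with cells $e,f$ have the same total outcome, then*
$$\operatorname{gap}(\hat v,\hat C)\ge\big(\sqrt{\hat v_e}-\sqrt{\hat v_f}\big)^2/12 .$$
*In Example 2.2, the power of Procedure 3.1 tends to one for every fixed $\beta\neq0$.*

## 5 Conclusion

A two-sided experiment carries evidence about local interference through the dispersion of buyer and seller totals. The assumption can be refuted when treatment reallocates a fixed amount of demand, which is one of the situations that motivate these designs.

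A rejection is evidence that the four potential outcomes used to define the usual estimands do not exist. It does not by itself measure the bias of an estimator. The buyer spillover test of Liu et al. (2025) also remains valid for the hypothesis that control sellers' outcomes are unchanged when buyer assignments are permuted.

Two questions remain open: a practical calibration of Procedure 3.1, and the implications beyond second moments outside the Gaussian and unit-demand families.

## Appendix A. Further Details

### A.1 Random projections

Let $A$ be an arm of size $m$ on a side of the market with $p$ units. Let $P_A=\operatorname{diag}(\mathbf 1_A)-\mathbf 1_A\mathbf 1_A^\top/m$, the orthogonal projection onto vectors that are supported on $A$ and sum to zero. Define
$$M_A=\frac{p-1}{m-1}P_A,\qquad \zeta_A=\mathbf 1_A-\frac mp\mathbf 1,\qquad \gamma=\frac{m(p-m)}{p(p-1)},\qquad Z_A=\frac{\zeta_A\zeta_A^\top}{\gamma}.$$
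Direct calculation gives $EM_A=EZ_A=\mathrm{Id}-\mathbf 1\mathbf 1^\top/p$. Also $\|M_A\|\le1/\rho$ and $\rho/2\le\gamma\le1/3$.

**Lemma A.1.** *If the $p\times p$ matrix $X$ has zero row and column sums, then $\operatorname{tr}(XM_A)$ and $\operatorname{tr}(XZ_A)$ both have mean $\operatorname{tr}X$, and*
$$\operatorname{Var}\operatorname{tr}(XM_A)\le\|X\|_F^2/\rho^2,\qquad \operatorname{Var}\operatorname{tr}(XZ_A)\le2\|X\|_F^2/\rho^2 .$$

*Proof.* The means follow from the expectations above. For the variances we may assume $X$ is symmetric. The spectral gap of the Bernoulli–Laplace chain (Diaconis and Shahshahani, 1987) gives, for every function $g$,
$$\operatorname{Var}g(A)\le\frac1{2p}E\sum_{i\in A,\,j\notin A}\{g(A')-g(A)\}^2,\qquad A'=(A\setminus\{i\})\cup\{j\}.$$
Take $g(A)=\zeta_A^\top X\zeta_A$. With $y=X\zeta_A$ and $y'=X\zeta_{A'}$, the difference is $(y_j-y_i)+(y'_j-y'_i)$. The map $(A,i,j)\mapsto(A',j,i)$ is a bijection, and $\sum_{i<j}(y_i-y_j)^2=p\|y\|^2$. Hence
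$$\operatorname{Var}g(A)\le2E\|X\zeta_A\|^2=2\gamma\|X\|_F^2 .$$
The second bound follows from $2/\gamma\le4/\rho\le2/\rho^2$.

For the first, write $\operatorname{tr}(XP_A)=\sum_{i\in A}X_{ii}-g(A)/m$. The sum has variance at most $\gamma\|X\|_F^2$. The standard deviation of $\operatorname{tr}(XP_A)$ is therefore at most $\sqrt\gamma\,(1+\sqrt2/2)\|X\|_F\le\|X\|_F$. ∎

### A.2 The statistics under local interference

Decompose each potential outcome array as
$$Y(e)=\mu_e\mathbf 1\mathbf 1^\top+a_e\mathbf 1^\top+\mathbf 1c_e^\top+R_e,$$
where $a_e$ and $c_e$ sum to zero and $R_e$ has zero row and column sums. For $e=(b,s)$, up to padding by zeros,
$$E_e=P_{B_b}R_eP_{S_s},\qquad N\hat v_e=\operatorname{tr}(R_e^\top M_{B_b}R_eM_{S_s}). \tag{4}$$
Put $\tilde a_e=(2s-1)J_sa_e$ and $x_e=\tilde a_e+R_e\zeta_{S_1}$. Since $R_e\mathbf 1=0$, the centered signed totals of the buyers in cell $e$ are $P_{B_b}x_e$. For cells $e,f$ of the arm $k=B_b$, possibly equal, this gives
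$$N\hat C_k(e,f)=\gamma^{-1}x_e^\top M_{B_b}x_f, \tag{5}$$
where $\gamma$ refers to the seller side. Seller arms are symmetric, with $c_e$ in place of $a_e$.

### A.3 Gaussian markets

**Lemma A.2.** *In a Gaussian market, given $w$, the following nine pieces are independent: the vector of cell means, the four blocks $E_e$, and the centered signed totals of the four arms. The block $E_e$ is distributed as a doubly centered array of i.i.d. $\mathcal N(0,v_e)$ variables. The totals of a buyer arm are distributed as a centered i.i.d. sample from $\mathcal N(0,(J_0J_1/J)C_k)$, and similarly for seller arms. Every $v\ge0$ and $C_k\succeq0$ can occur.*

*Proof.* The array is in one-to-one linear correspondence with the nine pieces, and $Q_w$ is invariant under permutations within arms. Each piece is centered along a set of zero, one or two arms and is unaffected by permuting any other arm. The nine sets are distinct.

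Given two pieces, choose an arm that belongs to just one of their sets and average over its permutations. This annihilates one piece and fixes the other. The pieces are thus uncorrelated, and hence independent. The same averaging shows that all pieces except the cell means have mean zero.

A permutation-invariant matrix with zero row sums is a multiple of the centering matrix. This gives the stated covariances, with the multiples fixed by the definition of the profile. Conversely, independent pieces with these laws, together with any Gaussian cell means, define a Gaussian market. ∎

## Appendix B. Proofs of Main Results

### B.1 Proof of Theorem 3.1

**Part (a).** For fixed arrays, set $\Gamma_{ef}=\operatorname{tr}(R_e^\top R_f)/N$, so that $\Gamma\succeq0$. Take expectations in (4) and (5), using the independence of the two sides and $E\zeta_{S_1}=0$. This gives
$$v_e=\Gamma_{ee},\qquad C_k(e,f)=\Gamma_{ef}+\frac{J}{J_0J_1(I-1)}\,\tilde a_e^\top\tilde a_f \tag{6}$$
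for buyer arms, and the analogous formula for seller arms. The last term is a Gram matrix, so (1) holds. For random arrays, replace $\Gamma$ by its expectation.

Conversely, let $\Gamma$ satisfy (1). Doubly centered matrices form a space of dimension $N\ge4$, so we can choose the $R_e$ with Gram matrix $N\Gamma$. Each $a_e$ and each $c_e$ enters only one arm, and $I-1,J-1\ge2$. We can therefore choose these vectors so that the Gram term in (6) equals $C_k-\Gamma[k]$ in every arm.

**Part (b).** Given its diagonal, $\Gamma[k]\preceq C_k$ holds exactly when the first two inequalities in (2) hold and $|C_k(e,f)-\Gamma_{ef}|\le h_k$. Write $\Gamma_{ef}=\sqrt{v_ev_f}\cos\theta_k$ with $\theta_k\in[0,\pi]$. The last requirement becomes $\theta_k\in[\underline\theta_k,\overline\theta_k]$. This interval is nonempty exactly when the third inequality in (2) holds.

Number the arms around the cycle. A matrix $\Gamma\succeq0$ with given angles exists if and only if there are four unit vectors with consecutive angles $\theta_1,\dots,\theta_4$. For a path with angles $\theta_1,\theta_2$, the possible angles between its endpoints form the interval
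$$\big[\,|\theta_1-\theta_2|,\ \min(\theta_1+\theta_2,\ 2\pi-\theta_1-\theta_2)\,\big].$$
The four vectors exist exactly when this interval meets the corresponding interval for $\theta_3,\theta_4$. Equivalently, for every $k$,
$$\theta_k\le\sum_{l\ne k}\theta_l\le2\pi+\theta_k. \tag{7}$$

Each of these eight inequalities excludes from $[0,\pi]^4$ the open $\ell_1$ ball of radius $\pi$ around a vertex with an odd number of nonzero coordinates. Such vertices are at distance at least $2\pi$ from each other, so the balls are disjoint. The box $\prod_k[\underline\theta_k,\overline\theta_k]$ is connected, so the balls cover it only if one of them contains it. Hence the box contains a solution of (7) exactly when each inequality can be satisfied in the box separately. This is (3). ∎

### B.2 Proof of Theorem 3.2

Collect the four arrays in a vector $y$ with coordinates $(i,j,b,s)$. Let $\mathcal A(w)$ be the set of coordinates revealed by $w$, and let $g_w(y)$ be the resulting value of $\phi$. For a set $\mathcal A$ of coordinates, define
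$$\Delta_{\mathcal A}g(y)=\sum_{\mathcal A'\subseteq\mathcal A}(-1)^{|\mathcal A\setminus\mathcal A'|}g(y^{\mathcal A'}),$$
where $y^{\mathcal A'}$ sets the coordinates outside $\mathcal A'$ to zero. Möbius inversion gives $g=\sum_{\mathcal A}\Delta_{\mathcal A}g$. The function $\Delta_{\mathcal A}g_w$ is bounded, depends only on the coordinates in $\mathcal A$, and vanishes unless $\mathcal A\subseteq\mathcal A(w)$.

Exactness says that $\sum_wP(w)g_w\equiv\alpha$. Applying $\Delta_{\mathcal A}$ yields
$$\sum_{w:\,\mathcal A\subseteq\mathcal A(w)}P(w)\,\Delta_{\mathcal A}g_w\equiv\alpha\,\mathbb I\{\mathcal A=\emptyset\}. \tag{8}$$

Two assignments that reveal $\mathcal A$ agree on every buyer and seller appearing in $\mathcal A$, and they have the same arm sizes. Some relabeling therefore fixes those units and maps one assignment to the other. In an anonymous market, the outcomes indexed by $\mathcal A$ consequently have the same law under every assignment that reveals them. Integrate (8) against that law and sum over all $\mathcal A$ revealed by some assignment. The left side is the power and the right side is $\alpha$.

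Finally, a test that is invariant to relabeling has the same power in a market and in its shuffled version, which is anonymous. ∎

### B.3 Proof of Theorem 3.3 for Procedure 3.1

Fix the four arrays and let $q=\lceil48/(\alpha\rho^3)\rceil$. Write $R_e=H_e+F_e$, where $H_e$ consists of the leading $q$ terms of the singular value decomposition, or all terms if there are fewer. Let $\sigma$ be the largest $q$-th singular value among the four $R_e$, counting missing singular values as zero. Each $F_e$ is doubly centered, and $\|F_e\|\le\sigma$. Define
$$\Gamma_{ef}=\operatorname{tr}(F_e^\top F_f)/N,\qquad \Phi=\max_e\|F_e\|_F,\qquad \lambda=2L/\rho .$$
We show that, with probability at least $1-\alpha$, this $\Gamma$ certifies that the procedure does not reject.

**Step 1: $P(\sigma>\lambda)\le\alpha/2$.** Suppose $\sigma>0$. Take a cell attaining it, with arms $B,S$ and interaction matrix $R$. Let $U$ contain the leading $q$ left singular vectors of $R$; they are orthogonal to $\mathbf 1$. By Lemma A.1 and Chebyshev's inequality, $\operatorname{tr}(UU^\top M_B)\ge3q/4$ except with probability $16/(q\rho^2)$.

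On that event, $U^\top P_BU$ has trace at least $3\rho q/4$ and eigenvalues in $[0,1]$. The number $q'$ of its eigenvalues that are at least $\rho/2$ thus satisfies $q'\ge\rho q/4$. Since $P_BRR^\top P_B\succeq\sigma^2P_BUU^\top P_B$, the leading $q'$ right singular vectors $V$ of $P_BR$ satisfy
$$R^\top P_BR\succeq\tfrac12\rho\sigma^2VV^\top,\qquad V^\top\mathbf 1=0 .$$
The matrix $V$ depends only on $B$. Conditionally on $B$, Lemma A.1 gives $\operatorname{tr}(VV^\top M_S)\ge q'/2$ except with probability $4/(q'\rho^2)\le16/(q\rho^3)$. Then $\|P_SV\|^2\ge\rho/2$, so
$$L^2\ge\|P_SR^\top P_BRP_S\|\ge\rho^2\sigma^2/4 .$$
The two failure probabilities sum to at most $24/(q\rho^3)\le\alpha/2$.

**Step 2: Concentration.** For $e=(b,s)$, let $u_e=\operatorname{tr}(F_e^\top M_{B_b}F_eM_{S_s})$.

For a buyer arm $k=B$, let $\kappa=(I-1)/(|B|-1)\le1/\rho$. Let $\Pi$ be the orthogonal projection onto the span of $P_Ba_e$ and the columns of $P_BH_e$, as $e$ ranges over the arm's two cells. Then $\Pi$ depends only on $B$ and has rank at most $2q+2$, and $P_B-\Pi$ is an orthogonal projection. For cells $e,f$ of the arm, define
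$$G_k(e,f)=\kappa\operatorname{tr}\{F_e^\top(P_B-\Pi)F_fZ_{S_1}\}+\kappa\operatorname{tr}(F_e^\top\Pi F_f). \tag{9}$$
Define $G_k$ symmetrically for seller arms.

By Lemma A.1, given $B$, this entry has mean $\operatorname{tr}(F_e^\top M_BF_f)$ and variance at most $2\rho^{-4}\sigma^2\Phi^2$. The conditional mean has expectation $N\Gamma_{ef}$ and variance at most $\rho^{-2}\sigma^2\Phi^2$. The total variance is thus at most $\frac94\rho^{-4}\sigma^2\Phi^2$. The same bound holds for $u_e$, whose mean is $N\Gamma_{ee}$.

There are 20 entries in all, so their squared deviations have expected sum at most $45\rho^{-4}\sigma^2\Phi^2$. Put $\omega=50/(\alpha\rho^5)$. Then $\omega\ge90/(\alpha\rho^4)$ and $\omega\ge q/\rho^2$. By Markov's inequality, with probability at least $1-\alpha/2$,
$$|u_e-N\Gamma_{ee}|\le\sqrt\omega\,\sigma\Phi\quad\text{and}\quad\|G_k-N\Gamma[k]\|\le\sqrt\omega\,\sigma\Phi\quad\text{for all }e,k. \tag{10}$$
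From now on, assume (10) and $\sigma\le\lambda$.

**Step 3: Comparison with the observed statistics.** If two matrices $X,X'$ differ by rank at most $q$, their singular values satisfy $s_{i+q}(X)\le s_i(X')$. Hence $\|X\|_F^2\le\|X'\|_F^2+q\|X\|^2$. Apply this in both directions to $E_e$ and $P_{B_b}F_eP_{S_s}$, whose operator norms are at most $\lambda$. By (4),
$$|N\hat v_e-u_e|\le q\lambda^2/\rho^2\le\omega\lambda^2. \tag{11}$$

In (5), replacing $M_B$ by $\kappa(P_B-\Pi)$ can only decrease the $2\times2$ matrix in the semidefinite order. Since $(P_B-\Pi)x_e=(P_B-\Pi)F_e\zeta_{S_1}$, the result is the first term of (9). The second term of (9) is a positive semidefinite matrix with trace at most
$$2(2q+2)\sigma^2/\rho\le3q\lambda^2/\rho^2\le3\omega\lambda^2 .$$
Thus $N\hat C_k\succeq G_k-3\omega\lambda^2\mathrm{Id}$. Together with (10) and (11), this gives
$$N\operatorname{gap}(\hat v,\hat C)\le\sqrt\omega\,\lambda\Phi+3\omega\lambda^2. \tag{12}$$

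**Step 4: An observable bound for $\Phi$.** Since $\Phi^2=N\max_e\Gamma_{ee}$, (10) and (11) imply
$$\Phi^2\le N\hat v_{\max}+\omega\lambda^2+\sqrt\omega\,\lambda\Phi .$$
Hence $\Phi\le\sqrt{N\hat v_{\max}}+2\sqrt\omega\,\lambda$. Substitute this into (12) and note that $5\omega\lambda^2/N=\eta$. We obtain $\operatorname{gap}(\hat v,\hat C)\le\eta+\sqrt{\eta\hat v_{\max}/5}$, so the procedure does not reject. ∎

### B.4 Proof of Theorem 3.3 for Procedure 3.2

The inclusion indicators of a simple random sample are negatively associated (Joag-Dev and Proschan, 1983). In particular, for nonnegative functions of disjoint sets of indicators that are all increasing or all decreasing, the expectation of the product is at most the product of the expectations. It follows that Hoeffding's inequality holds for nonnegative weighted sums of the indicators.

Condition on $B_b$. Join $i\in B_b$ to seller $j$ if $Y_{ij}(b,s)\ne0$, and then delete all edges at sellers of degree greater than $D$. Whenever the procedure rejects, no such seller lies in $S_s$, so the deletion can only enlarge the rejection event. Let $m$ be the number of buyers whose remaining degree is at least two.

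Suppose first that $m\ge2D\log(1/\alpha)/r_2$. Choose two neighbors for each of these buyers. Each chosen pair intersects at most $2(D-1)$ others, so at least $m/(2D)$ of the pairs are mutually disjoint. Rejection requires that none of them be contained in $S_s$. This has probability at most $(1-r_2)^{m/(2D)}\le\alpha$.

Otherwise, let $t_j\le D$ count the buyers whose only neighbor is $j$. Under condition 1, the block has at most $m+\sum_{j\in S_s}t_j$ nonzero entries. We have $\sum_jt_j\le I_b$ and $\sum_jt_j^2\le DI_b$. By Hoeffding's inequality, the rejection probability is at most
$$P\Big(\sum_{j\in S_s}t_j>rI_b+\sqrt{DI_b\log(1/\alpha)/2}\Big)\le\alpha .\qquad∎$$

### B.5 Proof of Theorem 4.1

Every compatible profile belongs to a local Gaussian market. To construct one, draw i.i.d. $\mathcal N(0,\Gamma)$ vectors for all pairs and doubly center each coordinate array to obtain the $R_e$. For each buyer arm, independently take $(\tilde a_e,\tilde a_f)$ to be a centered i.i.d. sample of size $I$ from $\mathcal N(0,(J_0J_1/J)(C_k-\Gamma[k]))$. Treat the seller arms symmetrically. The market is local, anonymous and Gaussian, and (6) shows that it has the required profile.

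Let $Q$ be a Gaussian market and $Q'$ a local Gaussian market. In both, add independent $\mathcal N(0,t^2)$ constants to the four cells; this keeps $Q'$ local. As $t\to\infty$, the total variation distance between the two laws of the cell means tends to zero. By Lemma A.2, every valid test therefore satisfies
$$\text{guaranteed power in }Q\ \le\ \alpha+\delta(Q,Q'), \tag{13}$$
where $\delta$ is the total variation distance between the laws of the other eight pieces.

**Part (a).** Choose $Q'$ with the same profile as $Q$. Then $\delta=0$ by Lemma A.2.

**Part (b).** By Lemma A.2, the estimates are scaled chi-squared and Wishart variables, so $(\hat v,\hat C)-(v,C)=O_p(n^{-1/2})$. The gap is 1-Lipschitz for the norm $\max_{e,k}\{|v_e|,\|C_k\|\}$. Hence $\operatorname{gap}(\hat v,\hat C)=\operatorname{gap}(v,C)+O_p(n^{-1/2})$.

An $I\times J$ matrix with independent, centered, uniformly sub-Gaussian entries has operator norm $O_p(\sqrt I+\sqrt J)$ (Vershynin, 2018, Theorem 4.4.5). Thus $L^2=O_p(I+J)$ and $\eta=O_p(1/n)$. The critical value is $O_p(n^{-1/2})$, which proves the claim.

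**Part (c).** Let $g=\operatorname{gap}(v,C)$ and let $\Gamma$ attain it. Multiply its row and column $e$ by $\sqrt{v_e/\Gamma_{ee}}=1+O(g)$. The resulting matrix shows that $(v,C+cg\,\mathrm{Id})$ is compatible for a constant $c$ and all large $n$. Choose $Q'$ with this profile.

The residual blocks have the same law under $Q$ and $Q'$. The Kullback–Leibler divergence between $\mathcal N(0,C_k)$ and $\mathcal N(0,C_k+cg\,\mathrm{Id})$ is $O(g^2)$, so the divergence for all the totals is $O((I+J)g^2)\to0$. Pinsker's inequality and (13) complete the proof. ∎

### B.6 Proof of Theorem 4.2

Suppose (i) holds. Independently for each buyer, draw a uniform seller $j(i)$ and an independent uniform variable $U_i$ on $[0,1]$. Set
$$Y_{ij}(b,s)=\mathbb I\{j=j(i),\ U_i\le\pi_{bs}J/J_s\}.$$
This reproduces $Q_w$ for every $w$, which proves (ii). Theorem 3.1 shows that (ii) implies (iii).

For $e=(b,s)$, the rows of the block are i.i.d. After centering, each has mean zero and expected squared length $\pi_{bs}(1-1/J_s)$. Therefore
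$$v_e=\frac{\pi_{bs}}{J_s},\qquad C_{B_b}(e,e)=\frac{J\,\pi_{bs}(1-\pi_{bs})}{J_0J_1}.$$
The requirement $C_{B_b}(e,e)\ge v_e$ is equivalent to $\pi_{bs}\le J_s/J$, so (iii) implies (i).

For the power statement, condition 1 of Procedure 3.2 always holds. The expected sum of squared column totals is at most $I_b+I_b^2/J_s=O(I^2/n)=o(D^2)$, so condition 2 holds with probability tending to one. The number of nonzero entries is $\mathrm{Binomial}(I_b,\pi_{bs})$, while the threshold in condition 3 is $rI_b+o(I)$. Condition 3 therefore also holds with probability tending to one. ∎

### B.7 Proof of Proposition 4.1

If totals are equal within arm $k$, the two signed totals differ by a constant, so $(1,-1)\hat C_k(1,-1)^\top=0$. Let $t=\operatorname{gap}(\hat v,\hat C)$ and let $\Gamma$ attain it. Then
$$\big(\sqrt{\Gamma_{ee}}-\sqrt{\Gamma_{ff}}\big)^2\le\Gamma_{ee}+\Gamma_{ff}-2\Gamma_{ef}\le2t .$$
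Also $|\sqrt{\Gamma_{ee}}-\sqrt{\hat v_e}|\le\sqrt t$, and likewise for $f$. Hence $|\sqrt{\hat v_e}-\sqrt{\hat v_f}|\le(2+\sqrt2)\sqrt t\le\sqrt{12t}$.

In Example 2.2, every buyer has total $J$, and
$$E_{(b,s)}=e^{\beta bs}P_{B_b}\operatorname{diag}(1/d_i)\,(\xi-\mathbf 1\mathbf 1^\top)P_{S_s}.$$
The $d_i$ are bounded away from zero. Thus $\hat v_{\max}=O(1)$, and the norm bound used in B.5 gives $L^2=O_p(I+J)$. The critical value tends to zero in probability.

For treated buyers, $E(d_i-d)^2=O(1/J)$, where $d=(J_1e^\beta+J_0)/J$. Since $\xi$ is bounded, replacing $d_i$ by $d$ changes $\|E_{(1,s)}\|_F/\sqrt{IJ}$ by $o_p(1)$. The law of large numbers then gives
$$\hat v_{(1,s)}=e^{2\beta s}\operatorname{Var}(\xi_{11})/d^2+o_p(1).$$
When $\beta\ne0$, the first part shows that the gap is bounded away from zero with probability tending to one. ∎
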